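\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\M}{\mathcal M}
\newcommand{\J}{\mathcal J}
\newcommand{\X}{\mathcal X}
\newcommand{\U}{\mathcal U}

\title{When Does the Jungle Survive the Market?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We ask when allocation by coercion (\emph{the jungle}) can persist next to a market, once individuals choose both their economy and their occupation. Carbajal, Gallardo and Martinelli (2026) leave this question open. We assume a finite society, concave quasilinear utilities, bounded trades and prices, and a scarcity condition that gives the strong something to take from the weak. We do not assume perfect competition. If each individual is independently absent with a small positive probability, then in every equilibrium the expected size of the jungle is at most $5/4$ plus a fixed multiple of the expected number of its members who are shut out: either their occupation is barred from the market, or too few market members make trades like the ones they want. No constant depends on the population. Without barred occupations, a critical mass of traders active across all commodities leaves at most one individual in the jungle in a pure equilibrium. If jungle members also land in the market by chance with a fixed positive probability, only barred occupations can sustain a large jungle. Some uncertainty is needed: without it, an arbitrarily large jungle can coexist with an arbitrarily large market that shuts no one out. Our main tool is a Littlewood--Offord inequality for competitive prices that needs neither smoothness nor substitutability.
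\end{abstract}

\section{Introduction}

In this paper, we let individuals choose between two economies and ask what can keep the coercive one alive. In the market, they trade voluntarily at prices that clear all commodities. In the jungle, a hierarchy is drawn and the strong dictate the trades of the weak, as in \citet{PR}. In both economies they first select an occupation, which fixes what they can produce and what they value, as in \citet{MO}.

The model is that of \citet{CGM}, henceforth CGM. They study each economy in isolation, and prove that the market yields at least as much surplus when it offers every jungle occupation and nobody can influence its prices. They name coexistence in a \emph{social equilibrium}, where membership is chosen, as a main goal and leave it for future work. They also suggest two reasons why a jungle might persist: exclusion from market occupations, and individual influence over prices.

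If neither is present, a familiar accounting argument works against the jungle. Its trades sum to zero, so its members could jointly afford them at market prices, and any waste gives some member a reason to leave. In a finite society, however, the person who leaves moves prices against herself. Large numbers alone do not remove this obstacle. We give an example in which it sustains an arbitrarily large jungle next to an arbitrarily large market, with the same types of individuals on both sides.

We obtain three results on coexistence. Each assumes bounded trades and prices and a scarcity condition. Each allows mixed strategies, arbitrary heterogeneity within those bounds, and any measurable selection of equilibrium prices.

First, suppose that each individual is independently absent with some positive probability. Call a jungle member \emph{shut out} if her occupation is not available in the market, or if the market is missing for the trades she wants. The latter is defined by counting actual traders, against a threshold that does not depend on the population. In every social equilibrium, the expected size of the jungle is at most $5/4$ plus a constant times the expected number who are shut out (Theorem~\ref{T:main}). Influence over the prices of widely traded goods therefore cannot sustain a jungle. Examples show that exclusion and missing markets each can.

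Second, under the same uncertainty, a fixed number of traders who are active across all commodities gives the same bound with only the excluded counted (Theorem~\ref{T:mass}). If no one is excluded, at most one individual chooses the jungle in a pure equilibrium, however large the society.

Third, suppose that a jungle member whose occupation is allowed in the market ends up there by chance with probability $\varepsilon$. Then, with no condition on market activity, the expected size of the jungle is at most a constant times the expected number of excluded members, plus a term of order $1/\varepsilon$ (Theorem~\ref{T:flight}). Of the two explanations proposed by CGM, only exclusion supports a large jungle under this perturbation.

The first result rests on an inequality for competitive prices (Theorem~\ref{T:LO}). With absence probability $\alpha$, the chance that one individual can change the payoffs of $K$ others by a given amount is at most of order $1/\sqrt{\alpha K}$. This order is sharp, and the size of the market plays no role.

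Competition between trading institutions has been studied in other settings. \citet{NV} show that negotiated trade in a single good unravels against a centralized market in every strong Nash equilibrium. A rival institution can survive when the market is thin \citep{Kranton}, when switching moves prices \citep{EFM}, when traders learn adaptively \citep{AK}, or when the marketplace maximizes profit \citep{Idem}. We allow many commodities, production and occupational choice, use only unilateral deviations, and bound the size of the rival in a finite population.

Section~\ref{S:setting} defines social equilibrium. Section~\ref{S:jungle} measures the waste caused by coercion, and Section~\ref{S:market} bounds individual influence on prices. Section~\ref{S:coexist} proves the results on coexistence. The appendix contains one further proof.

\section{Setting}\label{S:setting}

There are $n$ individuals, $L$ commodities, and money. Individual $i$ has nonempty compact sets of occupations $\Theta_i^{\M}$ in the market and $\Theta_i^{\J}$ in the jungle, both in a Euclidean space. An occupation $\theta$ gives her a compact convex set of trades $Z_i(\theta)\subset\R^L$ containing $0$, and a concave valuation $v_i(\cdot,\theta)$ on that set. Positive coordinates are purchases. The correspondence $Z_i$ is continuous, $v_i$ is continuous on its graph, and utility is quasilinear in money. Write
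\[
V_i(p,\theta)=\max_{z\in Z_i(\theta)}\{v_i(z,\theta)-p\cdot z\},
\qquad
s_i(z,\theta,p)=V_i(p,\theta)-v_i(z,\theta)+p\cdot z .
\]
Thus $V_i$ is her payoff at prices $p$, and $s_i\ge0$ is the \emph{shortfall} of trade $z$ relative to her best trade at those prices.

Individuals simultaneously choose an economy and an occupation available in it, possibly at random. Each is then independently absent with probability $\alpha\in[0,1)$, in which case she takes part in neither economy and receives zero. Let $\M$ and $\J$ be the random sets of those present in the market and in the jungle. We write $\theta_i$ and $z_i$ for realized occupations and trades. Trades sum to zero within each economy.

In the market, a competitive equilibrium is selected as a function of its members and their occupations. At its price $p$, every $j\in\M$ has $s_j(z_j,\theta_j,p)=0$ and receives $V_j(p,\theta_j)$. An empty market posts some fixed price.

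In the jungle, a strict hierarchy is drawn and each member receives $v_i(z_i,\theta_i)$. We require only that no member can gain from a feasible change in her own trade and that of one weaker member. Every local jungle equilibrium of CGM has this property, including the outcome of their serial dictatorship. The hierarchy may have any distribution. All selections are Borel measurable, but need not be continuous.

The following is maintained throughout. We write $|\cdot|$ for the Euclidean norm of a vector and for the size of a set.

\begin{assumption}\label{A:bounds}
All feasible trades satisfy $|z|\le R$. Every possible market has a competitive equilibrium, and the selected prices lie in a compact convex set $\Pi$ on which $|p|\le P$.\footnote{Such a price bound holds if every $Z_i(\theta)$ contains the ball of radius $r$ about $0$ and $|v_i|\le B$. Equilibria then exist, and their prices have norm at most $2B/r$. See Proposition~4 and the proof of Proposition~6 in CGM.}
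\end{assumption}

Put $D=2RP>0$. Each $V_i(\cdot,\theta)$ is convex and $R$-Lipschitz, so $D$ bounds what an individual can gain or lose from a change in prices.

\begin{definition}
A \emph{social equilibrium} is a Nash equilibrium, pure or mixed, of this game.
\end{definition}

Social equilibria exist, for instance, whenever the sets of occupations are finite. Our bounds do not depend on how existence is obtained.

A jungle member $i$ is \emph{excluded} if $\theta_i\notin\Theta_i^{\M}$. Let $\X\subseteq\J$ be the set of excluded members. For $\theta\in\Theta_i^{\M}$, let $q_i(\theta)$ be the price selected when $i$ is placed in the market with occupation $\theta$ and everyone else is left as realized. Conditional on being present, this choice pays her
\[
m_i(\theta)=\E\,V_i(q_i(\theta),\theta).
\]
A jungle member who is not excluded could have taken her occupation to the market. Summing these incentive constraints, every social equilibrium satisfies
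\begin{equation}\label{E:IC}
\E\sum_{i\in\J\setminus\X}v_i(z_i,\theta_i)
\ \ge\ \E\sum_{i\in\J\setminus\X}m_i(\theta_i)
\ =\ \E\sum_{i\in\J\setminus\X}V_i(q_i(\theta_i),\theta_i).
\end{equation}
The equality holds because the function $q_i(\cdot)$ is independent of $i$'s own choice and presence.

\section{The Jungle}\label{S:jungle}

A hierarchy does no harm if nobody wants what others can be made to give up. The next condition rules this out.

\begin{assumption}[Scarcity]\label{A:scarce}
There are a bundle $e\in\R^L$ and a number $c\in(0,D]$ with the following property. For every $i$, $\theta\in\Theta_i^{\J}\cap\Theta_i^{\M}$, $p\in\Pi$ and $z\in Z_i(\theta)$ with $s_i(z,\theta,p)<c$, there is $t>0$ such that $z\pm te\in Z_i(\theta)$ and $v_i(z+te,\theta)>v_i(z,\theta)$.
\end{assumption}

If $e$ is time, the condition says that anyone close to her market optimum would like more leisure and is physically able to work longer. Only one such bundle is needed.\footnote{The condition holds in Example~3 of CGM, with any number of individuals. Take $\Pi=\{(1+y,1-y):|y|\le1\}$, $e=(1,1)$ and $c=1/100$.}

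\begin{lemma}\label{L:waste}
Fix any realization of the jungle and any price $r\in\Pi$.
\begin{enumerate}
\item[(a)] $\displaystyle\sum_{i\in\J\setminus\X}s_i(z_i,\theta_i,r)\le\sum_{i\in\J\setminus\X}\big[V_i(r,\theta_i)-v_i(z_i,\theta_i)\big]+\frac D2|\X|$.
\item[(b)] Under Assumption~\ref{A:scarce}, $\displaystyle\sum_{i\in\J\setminus\X}s_i(z_i,\theta_i,r)\ge c\big(|\J|-|\X|-\one_{\{\J\ne\emptyset\}}\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The jungle clears, so $\sum_{i\in\J\setminus\X}r\cdot z_i=-\sum_{i\in\X}r\cdot z_i\le RP|\X|$.

(b) Suppose two members $i,j\in\J\setminus\X$ have shortfall below $c$, with $i$ the stronger. By Assumption~\ref{A:scarce} and concavity, $i$ strictly prefers $z_i+te$ to $z_i$ for all small $t>0$. By convexity, $z_j-te$ is feasible for $j$ for all small $t>0$. Then $i$ gains by taking $te$ from $j$, a contradiction. Hence at most one shortfall is below $c$.
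\end{proof}

With a fixed price and no exclusion, Lemma~\ref{L:waste} says that any jungle of two or more has a member who would do better in the market. Our first example shows what happens when entry moves the price. It adapts the glove market of \citet{SS}.

All our examples use the following construction. Valuations are additive across commodities and vanish at $0$. In each commodity an individual is a \emph{buyer}, with marginal valuation $6$ on $[0,1]$, a \emph{seller}, with marginal valuation $2$ on $[-1,0]$, or a \emph{bystander}, whose corresponding interval is $\{0\}$. Her feasible range extends a distance $\kappa>0$ beyond each end of this interval. Her marginal valuation is $7$ on the left extension and $1$ on the right one. Unless stated otherwise, she has one occupation, available in both economies.

The price of a commodity is $6$, $4$ or $2$ according as its buyers in the market outnumber, equal or fall short of its sellers. Both assumptions hold, with $\Pi=[2,6]^L$, $e=(1,0,\dots,0)$ and $c=\kappa$. The jungle is a uniformly random serial dictatorship. In each commodity, it puts those above a cutoff rank at their upper limit and those below it at their lower limit.

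\begin{example}\label{Ex:balance}
Let $L=2$, $\kappa=1/6$ and $\alpha=0$. Type $A$ sells good~1 and buys good~2, and type $B$ does the reverse. Place $k\ge1$ individuals of each type in the jungle and $m\ge1$ of each type in the market.

Market members earn $4$. In the jungle, the stronger half reach their upper limits and obtain $19/3$. The weaker half are driven to their lower limits and obtain $-13/3$. The expected jungle payoff is therefore $1$.

A jungle member who enters the market is on the long side of both goods and earns $0$. If a market member enters the jungle, the weakest $k$ of its $2k+1$ members are still at their lower limits, so she expects at most
\[
\frac{19(k+1)-13k}{3(2k+1)}\le\frac{25}{9}<4 .
\]
The profile is a strict social equilibrium for all $k$ and $m$. No one is excluded, and the trade that each jungle member wants is made by $m$ market members. \hfill$\diamond$
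\end{example}

\section{The Market}\label{S:market}

Let $W_j=V_j(\cdot,\theta_j)$ if $j\in\M$, and $W_j=0$ otherwise. These are independent random $R$-Lipschitz functions on $\Pi$. Put $F=\sum_jW_j$. The next lemma records the standard dual description of equilibrium prices.

\begin{lemma}\label{L:dual}
Let $p$ be the selected price and let $q\in\Pi$. For $j\in\M$,
\begin{equation}\label{E:beta}
W_j(q)-W_j(p)=-(q-p)\cdot z_j+\beta_j,
\quad\text{where}\quad \beta_j\ge0,\quad\sum_{j\in\M}\beta_j=F(q)-F(p).
\end{equation}
In particular, $p$ minimizes $F$ on $\Pi$. If $q=q_i(\theta)$ for some $i$ and $\theta$, then
\begin{equation}\label{E:reach}
F(q)-F(p)\le2R|q-p|\le2D .
\end{equation}
\end{lemma}

\begin{proof}
We have $\beta_j\ge0$ because $z_j$ is optimal at $p$ and feasible at $q$. Market clearing gives the sum. Applying the same argument after $i$'s move, $q_i(\theta)$ minimizes $F+V_i(\cdot,\theta)-W_i$. This function differs from $F$ by a $2R$-Lipschitz function, which gives \eqref{E:reach}.
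\end{proof}

\subsection{How Many People Can One Individual Affect?}

Example~\ref{Ex:balance} depends on buyers and sellers being exactly balanced. The following notion measures the randomness that disturbs such a balance.

\begin{definition}
The functions $W_j$, or the strategies that generate them, have \emph{overlap} $\delta\in(0,1]$ if there is a probability measure $\nu$ such that the law $\mu_j$ of each $W_j$ satisfies $\mu_j\ge\delta\nu$.
\end{definition}

If $\alpha>0$, every strategy profile has overlap $\alpha$: let $\nu$ be the point mass at the zero function. Absences are not the only source of overlap. If individuals are identical and use the same mixed strategy, the overlap is $1$ even when $\alpha=0$.

\begin{theorem}\label{T:LO}
Let $W_1,\dots,W_n$ be independent random $R$-Lipschitz functions on $\Pi$ with overlap $\delta$, and let $F$ be their sum. For $b\in(0,D]$ and $K>0$, let $B$ be the event that some $p,q\in\Pi$ satisfy
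\[
\max\{F(p),F(q)\}\le\min_\Pi F+2D
\quad\text{and}\quad
|W_j(q)-W_j(p)|\ge b\ \text{ for at least $K$ indices $j$.}
\]
Then
\[
\Pr(B)\le\frac{(17D/b)^{2L+2}}{\sqrt{\delta K}} .
\]
\end{theorem}

By \eqref{E:reach}, outside $B$ no entry or change of occupation by one individual alters the payoffs of $K$ other market members by $b$ or more. This covers occupations that nobody uses in equilibrium.

\begin{proof}
Put $k=Kb/(4D)$. If $k<2$ the bound exceeds one, so assume $k\ge2$.

\smallskip\noindent\emph{Step 1: reduction to two cells.}
Take a maximal $b/(16R)$-separated subset of $\Pi$. By comparing volumes, it has at most $(1+16D/b)^L\le(17D/b)^L$ points. For each such point $r$, let $\Pi_r$ be the set of prices in $\Pi$ within distance $b/(16R)$ of $r$. These cells cover $\Pi$. For an ordered pair $(r,r')$ and an $R$-Lipschitz function $w$, define
\[
x(w)=w(r')-w(r),\qquad G=\min_{\Pi_{r'}}F-\min_{\Pi_r}F .
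\]
For all $p\in\Pi_r$ and $q\in\Pi_{r'}$,
\begin{equation}\label{E:cell}
|w(q)-w(p)-x(w)|\le b/8 .
\end{equation}

Suppose $B$ occurs, and write $Y_j=W_j(q)-W_j(p)$. After interchanging $p$ and $q$ if necessary, at least $K/2\ge k$ of the $Y_j$ are at least $b$. The $Y_j$ sum to at most $2D$, and each is at least $-D$. Hence at least $Kb/(2D)-2\ge k$ of them are negative. By \eqref{E:cell}, some pair $(r,r')$ satisfies
\begin{equation}\label{E:event}
|G|\le2D,\qquad
|\{j:x(W_j)\ge7b/8\}|\ge k,\qquad
|\{j:x(W_j)\le b/8\}|\ge k .
\end{equation}
We bound the probability of \eqref{E:event} for a fixed pair.

\smallskip\noindent\emph{Step 2: finding fair coins.}
If $\nu(x\le b/2)\ge1/2$, put $T^-=\{x\le b/2\}$ and $T^+=\{x\ge7b/8\}$. Otherwise put $T^-=\{x\le b/8\}$ and $T^+=\{x\ge b/2\}$. In either case one of the two sets has probability at least $\delta/2$ under every $\mu_j$, and \eqref{E:event} requires at least $k$ of the $W_j$ to lie in the other. Let $t_j$ be the probability of that other set under $\mu_j$.

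If $\sum_jt_j\le k/2$, Chebyshev's inequality bounds the probability of \eqref{E:event} by $2/k$. Suppose instead that $\sum_jt_j>k/2$, and let
\[
\lambda_j=\min\{\mu_j(T^-),\mu_j(T^+)\}\ge\delta t_j/2 .
\]
We can generate the $W_j$ independently as follows. With probability $2\lambda_j$, index $j$ is \emph{free}: we draw $w_j^-$ from $\mu_j(\cdot\mid T^-)$ and $w_j^+$ from $\mu_j(\cdot\mid T^+)$, and a fair coin selects one of them. Otherwise we draw $W_j$ from the remainder of $\mu_j$, normalized. The number $Q$ of free indices has mean $\E Q\ge\delta k/2$.

\smallskip\noindent\emph{Step 3: counting antichains.}
Condition on everything but the coins, so that $G$ is a function on $\{-,+\}^Q$. Switching coin $j$ from $-$ to $+$ adds $h=w_j^+-w_j^-$ to $F$. Whatever the other coins, this raises $G$ by at least
\[
\min_{\Pi_{r'}}h-\max_{\Pi_r}h\ \ge\ x(w_j^+)-x(w_j^-)-b/4\ \ge\ b/8,
\]
where we used \eqref{E:cell}. A chain in the set $\{|G|\le2D\}$ thus has at most $32D/b+1\le33D/b$ elements, and the set is a union of at most that many antichains. By Sperner's theorem, an antichain has probability at most $2^{-Q}\binom{Q}{\lfloor Q/2\rfloor}\le(Q+1)^{-1/2}$. Since $Q$ is a sum of independent indicators,
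\[
\E\frac1{Q+1}=\int_0^1\E\,y^Q\,dy\le\int_0^1\exp\{-(1-y)\E Q\}\,dy\le\frac2{\delta k}.
\]
By Jensen's inequality, the probability of \eqref{E:event} is at most
\[
\frac{33D}{b}\sqrt{\frac2{\delta k}}\le\frac{94(D/b)^{3/2}}{\sqrt{\delta K}}\le\frac{(17D/b)^2}{\sqrt{\delta K}} .
\]
The first expression exceeds $2/k$, so it covers both cases in Step~2. Summing over at most $(17D/b)^{2L}$ pairs completes the proof.
\end{proof}

The order $1/\sqrt{\delta K}$ cannot be improved. Take the market of Example~\ref{Ex:balance}, now with $0<\alpha\le1/2$ and $m\ge\max\{32,1/\alpha\}$. For each type, the number of absentees is within $2\sqrt{\alpha m}$ of $\alpha m$ with probability at least $3/4$. By the Cauchy--Schwarz inequality, the two numbers lie in this range and coincide with probability at least $(3/4)^2/(4\sqrt{\alpha m}+1)$. In that event at least $m/2$ members are present, and one entrant changes each of their payoffs by $4$.

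The antichain argument is due to \citet{Erdos}. \citet{AGKW} combine it with a decomposition into coins to treat monotone functions of independent variables. The conclusion is in the spirit of the isolation lemma of \citet{MVV}. In economics, the classical route to price taking assumes continuity of equilibrium prices at the limit economy \citep{RP}. The use of random participation instead comes from \citet{Swinkels}, for auctions of one good. \citet{FILRS} extend it to several goods sold in separate auctions, and \citet{CT} treat Walrasian auctions with gross substitutes and random supplies. That active markets become competitive is also a theme of \citet{DMS} and \citet{CS}. Theorem~\ref{T:LO} allows complementarities and joint production, and it does not require all commodities to be traded.

\subsection{Markets Active in Every Direction}

The constant in Theorem~\ref{T:LO} is exponential in $L$. A much better bound holds when some group trades in every direction.

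\begin{definition}
A group $H$ of $N\ge1$ individuals is \emph{$\gamma$-active} at a realization, where $\gamma\in(0,1]$, if
\[
\frac1N\sum_{j\in H\cap\M}(u\cdot z_j)^2\ge\gamma R^2|u|^2\qquad\text{for all }u\in\R^L .
\]
\end{definition}

Let $\rho$ be the largest value of $|q-p|$ among the prices $q\in\Pi$ that satisfy \eqref{E:reach}. By Lemma~\ref{L:dual}, $|q_i(\theta)-p|\le\rho$ for every $i$ and $\theta$.

\begin{proposition}\label{P:rate}
Let $\alpha>0$, and fix any strategy profile and any group $H$ of $N$ individuals. If $A$ is the event that $H$ is $\gamma$-active, then
\[
\E[\rho\,\one_A]\le\frac{4100\,P}{\gamma}\sqrt{\frac{L}{\alpha N}} .
\]
\end{proposition}

The proof is in the appendix.

\section{The Market and the Jungle Side by Side}\label{S:coexist}

\subsection{Exclusion and Missing Markets}

A market may be busy in some commodities and idle in others. What matters to a jungle member is whether it is busy in those she wants to trade. Fix $a\in(0,1]$, $\eta\in(0,D]$ and $K>0$.

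\begin{definition}\label{D:shut}
A trade $d$ is \emph{marketed} at a realization if, for every $u\in\R^L$ with $u\cdot d\ne0$, at least $K$ members $j\in\M$ have $|u\cdot z_j|\ge a|u\cdot d|$. A member $i\in\J\setminus\X$ is \emph{unserved} if no marketed trade $d\in Z_i(\theta_i)$ has $s_i(d,\theta_i,p)\le\eta/3$. Let $\U$ be the set of unserved members. Those in $\X\cup\U$ are \emph{shut out}.
\end{definition}

In words, a trade is marketed if any price change that alters its cost alters the cost of $K$ actual trades by a comparable amount. The zero trade is always marketed. So is a trade that $K$ members make. So is a trade $d$ such that each commodity in it is traded on its own, in amounts of at least $a\sum_\ell|d_\ell|$, by $K$ members. The definition involves only realized quantities and places no restriction on how they respond to prices.

\begin{theorem}\label{T:main}
Consider any social equilibrium with overlap $\delta$, and let
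\[
K\ge\frac1\delta\Big(\frac{102D}{a\eta}\Big)^{4L+6}.
\]
\begin{enumerate}
\item[(a)] The shortfalls in the jungle satisfy
\[
\E\sum_{i\in\J\setminus\X}s_i(z_i,\theta_i,p)\le\eta\,\E|\J|+D\,\E|\X\cup\U| .
\]
\item[(b)] If Assumption~\ref{A:scarce} holds and $\eta=c/5$, then
\[
\E|\J|\le\frac54\Big[\Pr(\J\ne\emptyset)+\Big(1+\frac Dc\Big)\E|\X\cup\U|\Big].
\]
\end{enumerate}
In particular, if $\alpha>0$ these bounds hold in every social equilibrium, with $\delta=\alpha$.
\end{theorem}

\begin{proof}
(a) Put $b=a\eta/6$. Let $B_i$ be the event in Theorem~\ref{T:LO} for the functions $(W_j)_{j\ne i}$, with $K/2$ in place of $K$. Since $\delta K\ge(17D/b)^{4L+6}$,
\[
\Pr(B_i)\le\frac{\sqrt2\,b}{17D}\le\frac{\eta}{3D}.
\]
Moreover, $B_i$ is independent of $i$'s choice and presence.

For $i\in\J\setminus\X$, write $q=q_i(\theta_i)$ and $u=q-p$. Let $\ell_i=V_i(p,\theta_i)-V_i(q,\theta_i)$ be what she would lose by moving prices on entry. Always $\ell_i\le D$. If $i\notin\U$, choose a marketed trade $d$ with shortfall at most $\eta/3$. She can still make this trade at $q$, so
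\[
\ell_i\le\eta/3+u\cdot d .
\]

Suppose $u\cdot d>\eta/3$. Then at least $K$ market members have $|u\cdot z_j|\ge2b$. By Lemma~\ref{L:dual}, at most $2D/b\le K/2$ of them have $\beta_j>b$. By \eqref{E:beta}, the rest have $|W_j(q)-W_j(p)|\ge b$. Since $W_i=0$ and \eqref{E:reach} holds, $B_i$ occurs. We have shown that, for all $i\in\J\setminus\X$,
\[
\ell_i\le2\eta/3+D\one_{B_i}+D\one_{\{i\in\U\}} .
\]
Using \eqref{E:IC} and then the independence of $B_i$ and $\{i\in\J\}$,
\[
\E\sum_{i\in\J\setminus\X}\big[V_i(p,\theta_i)-v_i(z_i,\theta_i)\big]
\le\E\sum_{i\in\J\setminus\X}\ell_i
\le\eta\,\E|\J|+D\,\E|\U| .
\]
Lemma~\ref{L:waste}(a), with $r=p$, gives the claim.

(b) Part (a) and Lemma~\ref{L:waste}(b) give
\[
\tfrac45c\,\E|\J|\le c\Pr(\J\ne\emptyset)+c\,\E|\X|+D\,\E|\X\cup\U| ,
\]
and the bound follows.
\end{proof}

Part (a) uses nothing about the jungle except that its trades are feasible. It therefore applies to any rival institution that clears its own trades. Part (b) says that, in expectation, a fixed share of any large jungle must be shut out.

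Overlap cannot be dropped. In Example~\ref{Ex:balance} no one is shut out when $m\ge K$, yet the jungle can have any size. The next two examples show that neither $\U$ nor $\X$ can be removed from the bound.

\begin{example}\label{Ex:missing}
Let $L=4$, $\kappa=1/12$ and $\alpha\in(0,1)$. Types $A$ and $B$ deal in goods 1 and~2 as before. Types $A'$ and $B'$ deal in goods 3 and~4 in the same way. Everyone is a bystander in the other two goods. Let $k$ each of $A$ and $B$ choose the jungle, and $m$ each of $A'$ and $B'$ choose the market.

By the law of large numbers, as $k\to\infty$ the cutoff rank in each commodity, divided by $|\J|$, tends to $1/2$ in probability. This remains true if one individual is added. The jungle payoff of a present resident or newcomer therefore tends to $\frac12(19/3-13/3)=1$.

A market member earns $8$, $4$ or $0$ according as her type is the less numerous, equally numerous or more numerous one. Conditional on being present, her expected payoff tends to $4$ as $m\to\infty$. An individual of type $A$ or $B$ who enters the market finds no counterparty and earns $0$. Hence the profile is a strict social equilibrium for all large $k$ and $m$. No one is excluded. With $\eta=c/5$, every jungle member is unserved, since no marketed trade involves goods 1 or~2. \hfill$\diamond$
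\end{example}

\begin{example}\label{Ex:exclusion}
Let $L=1$, $\kappa<1/2$ and, to begin with, $\alpha=0$. There are $x>7$ sellers. Each has a single market occupation, which differs from her jungle occupation in that its valuation is lower by $10$. She earns at most $-6$ in the market and at least $-2-7\kappa$ in the jungle, so she chooses the jungle and is excluded. Everyone else is a bystander, earns $0$ in the market, and is never shut out.

In a jungle of size $k$, a bystander obtains $\kappa$ whenever at least $\kappa k$ sellers rank below her, since they can supply her and everyone above her. The number of sellers below her is uniform on $\{0,\dots,x\}$, and she never obtains less than $-7\kappa$. Her expected payoff is thus at least
\[
\kappa\Big(1-8\,\frac{\kappa k+1}{x+1}\Big),
\]
which is positive for $k<(x-7)/(8\kappa)$. As $k\to\infty$, her payoff tends to $-3\kappa$.

In a large society, let bystanders enter one at a time while the entrant's payoff is positive. This produces a pure social equilibrium in which both economies are populated and at least $(x-7)/(8\kappa)-1$ individuals choose the jungle. Only finitely many strict inequalities are involved, so the conclusion persists for small $\alpha>0$. Here $c=\kappa$, and we may take $D=18$. A few excluded producers thus attract many individuals who live off them, and the multiplier $D/c$ in Theorem~\ref{T:main}(b) has the right order. \hfill$\diamond$
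\end{example}

\subsection{A Critical Mass of Traders}

One might expect a larger jungle to require a larger market to displace it. The next result shows that a market of fixed size is enough, and gives that size as a polynomial in $L$, $D/c$, $1/\alpha$ and $1/\gamma$. We have not tried to optimize the numerical constant.

\begin{theorem}\label{T:mass}
Let Assumption~\ref{A:scarce} hold and $0<\alpha\le1/2$. Suppose that, in a social equilibrium, a fixed group of
\[
N\ge\frac L\alpha\Big(\frac{20500\,D}{\gamma c}\Big)^2
\]
individuals is $\gamma$-active with probability at least $1-c/(10D)$. Then
\[
\E|\J|\le\frac54\Big[\Pr(\J\ne\emptyset)+\Big(1+\frac Dc\Big)\E|\X|\Big].
\]
If, in addition, $\Theta_i^{\J}\subseteq\Theta_i^{\M}$ for all $i$ and the equilibrium is pure, then at most one individual chooses the jungle.
\end{theorem}

\begin{proof}
By Proposition~\ref{P:rate} and $R\rho\le D$, we have $R\,\E\rho\le c/10+c/10=c/5$. Let $\bar p=\E p\in\Pi$. Since $V_i(\cdot,\theta)$ is $R$-Lipschitz and convex,
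\[
m_i(\theta)\ge\E V_i(p,\theta)-R\,\E\rho\ge V_i(\bar p,\theta)-c/5
\]
for all $i$ and all $\theta\in\Theta_i^{\M}$. By \eqref{E:IC},
\[
\E\sum_{i\in\J\setminus\X}\big[V_i(\bar p,\theta_i)-v_i(z_i,\theta_i)\big]\le\frac c5\,\E|\J| .
\]
Lemma~\ref{L:waste}, with $r=\bar p$, gives the stated bound.

For the last claim, $\X$ is empty. If $k\ge2$ individuals chose the jungle, then
\[
\frac{\E|\J|}{\Pr(\J\ne\emptyset)}=\frac{k}{1+\alpha+\dots+\alpha^{k-1}}\ge\frac43>\frac54,
\]
a contradiction.
\end{proof}

A lone jungle member is in autarky, so in the last case no one is coerced.

The activity condition can be met through the composition of the market alone. Suppose that $N/(2L)$ pairs of a buyer and a seller of each commodity choose the market. Suppose that, at every price in $\Pi$, at least one member of each pair has as her unique best trade one unit of that commodity and nothing else. This holds for the buyers and sellers in our examples when they are bystanders in all other goods. Each pair is present with probability at least $1/4$. By Hoeffding's inequality, with probability at least $1-L\exp\{-N/(64L)\}$, one eighth or more of the pairs for every commodity are present. The group is then $\gamma$-active with $\gamma=1/(16LR^2)$, whatever the rest of society does.

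\subsection{Flight from the Jungle}

The market in Example~\ref{Ex:missing} is missing because no individual expects to find a counterparty there. We now let jungle members reach the market by chance. In the game with \emph{flight} $\varepsilon\in(0,1)$, each present individual who chose the jungle with an occupation in $\Theta_i^{\M}$ is independently moved to the market with probability $\varepsilon$. She keeps her occupation. The sets $\M$ and $\J$ refer to final locations, and the hierarchy is drawn afterwards.

\begin{theorem}\label{T:flight}
Let Assumption~\ref{A:scarce} hold and $\alpha\in[0,1)$. Every social equilibrium of the game with flight $\varepsilon$ satisfies
\[
\E|\J|\le2+\Big(2+\frac Dc\Big)\E|\X|+\frac{D^2}{4c^2\varepsilon}.
\]
\end{theorem}

\begin{proof}
Choosing the jungle with an occupation $\theta\in\Theta_i^{\M}$ now yields the jungle payoff with probability $1-\varepsilon$ and $m_i(\theta)$ with probability $\varepsilon$. This is optimal only if the jungle payoff is at least $m_i(\theta)$. Thus \eqref{E:IC} still holds.

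Let $\omega_i$ record $i$'s presence, final location and occupation. Put $\bar p=\E p$. The vectors $\E[p\mid\omega_i]-\bar p$ are independent and have mean zero, so they are projections of $p-\bar p$ onto mutually orthogonal subspaces of $L^2$. By Bessel's inequality, their second moments sum to at most $\E|p-\bar p|^2\le P^2$. When $i\in\M$, her vector equals $f_i(\theta_i)$, where $f_i(\theta)=\E q_i(\theta)-\bar p$.

For any Borel set of occupations in $\Theta_i^{\M}$, individual $i$ is at least $\varepsilon$ times as likely to end up in the market with one of them as in the jungle with one of them. Therefore
\[
\E\sum_{i\in\J\setminus\X}|f_i(\theta_i)|^2
\le\frac1\varepsilon\,\E\sum_{i\in\M}|f_i(\theta_i)|^2\le\frac{P^2}\varepsilon .
\]
Convexity and the Lipschitz bound give $m_i(\theta)\ge V_i(\bar p,\theta)-R|f_i(\theta)|$. Combining Lemma~\ref{L:waste} at $\bar p$ with \eqref{E:IC} and the Cauchy--Schwarz inequality,
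\begin{align*}
c\,(\E|\J|-1)-\Big(c+\frac D2\Big)\E|\X|
&\le R\,\E\sum_{i\in\J\setminus\X}|f_i(\theta_i)|\\
&\le\frac D2\sqrt{\frac{\E|\J|}\varepsilon}
\ \le\ \frac c2\,\E|\J|+\frac{D^2}{8c\varepsilon}.
\end{align*}
Rearranging gives the result.
\end{proof}

The orthogonality step is a version of the principle that few independent players can be pivotal \citep{FLP,AS}. It applies only to moves that are made with positive probability, which is why Theorem~\ref{T:main} needed a different argument.

The order $1/\varepsilon$ is sharp. In Example~\ref{Ex:balance}, remove the market members and let $2k\varepsilon\le1/16$. With probability at least $15/16$, none of a given individual's companions flees. She then expects at most $8/16$ in the market, and at least $\frac{15}{16}-\frac1{16}\cdot\frac{13}3=\frac23$ in the jungle. It is therefore an equilibrium for all $2k$ individuals to choose the jungle.

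Finally, consider a sequence of growing societies with $\varepsilon$ and $D/c$ fixed. By Theorem~\ref{T:flight}, if the share of individuals with a jungle occupation barred from the market tends to zero, then so does the expected share of the jungle, in every sequence of social equilibria.

\appendix

\section{Price Impact in Active Markets}

In this appendix we prove Proposition~\ref{P:rate}. The idea is to redraw the presence of a few traders. If $F$ had two distant near-minimizers, choosing the better one after the redraw would lower the expected minimum, whereas the redraw leaves its distribution unchanged. The argument is related to the link between stability and generalization in statistical learning \citep{SSSS}.

We use the Sudakov--Fernique inequality \citep[Theorem~7.2.11]{Ver}: if two centered Gaussian processes satisfy $\E(X_r-X_{r'})^2\le\E(Y_r-Y_{r'})^2$ for all $r,r'$, then $\E\sup_rX_r\le\E\sup_rY_r$.

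\begin{proof}[Proof of Proposition~\ref{P:rate}]
Put $t=1152/(\alpha\gamma N)$. If $t>1/2$, then $\gamma\sqrt{\alpha N}<48$ and the claimed bound exceeds $2P\ge\rho$. So assume $t\le1/2$, which implies $\gamma N\ge16$.

It suffices to prove the bound conditional on everyone's choices. Then $W_j=\xi_jw_j$, where $w_j$ is a fixed $R$-Lipschitz function and the presence indicators $\xi_j$ are independent with mean $1-\alpha$. Let $q$ be a price attaining $\rho$ on $A$, and let $q=p$ off $A$. Put $u=q-p$, so that $|u|=\rho\one_A$.

\smallskip\noindent\emph{Step 1: redrawing.}
Obtain $\xi'$ from $\xi$ by replacing each $\xi_j$ with $j\in H$, independently with probability $t$, by an independent copy. Then $F'=\sum_j\xi'_jw_j$ has the same law as $F$, and
\[
\E[F'(r)\mid\xi]=F(r)+t\,\Gamma(r),
\qquad\text{where}\quad
\Gamma(r)=\sum_{j\in H}(1-\alpha-\xi_j)w_j(r).
\]
Let $\Delta=F'(q)-F'(p)$. We have
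\[
\E F(p)=\E\min_\Pi F'\le\E\min\{F'(p),F'(q)\}=\tfrac12\,\E\big[F'(p)+F'(q)-|\Delta|\big].
\]
Since $p$ and $q$ depend only on $\xi$, this and \eqref{E:reach} give
\begin{equation}\label{E:redraw}
\E|\Delta|\le2R\,\E|u|+2t\,\E\max_\Pi\Gamma .
\end{equation}

\smallskip\noindent\emph{Step 2: bounding $\Gamma$.}
Let $\xi''$ be an independent copy of $\xi$, and put $I=\{j\in H:\xi''_j\ne\xi_j\}$, so that $\E|I|\le2\alpha N$. By Jensen's inequality, $\E\max\Gamma\le\E\max_r\sum_{j\in I}(\xi''_j-\xi_j)w_j(r)$. Given $I$, the coefficients are independent fair signs. A standard normal variable $g_j$ is a fair sign times an independent factor with mean $\sqrt{2/\pi}$, so Jensen's inequality also gives
\[
\E\max_\Pi\Gamma\le\sqrt{\pi/2}\ \E\max_{r\in\Pi}\sum_{j\in I}g_jw_j(r).
\]
Given $I$, compare this process with $R\sqrt{|I|}\,g\cdot r$, where $g$ is standard normal in $\R^L$. The Sudakov--Fernique inequality applies because each $w_j$ is $R$-Lipschitz. Since $\E\max_{r\in\Pi}g\cdot r\le P\sqrt L$, we obtain
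\begin{equation}\label{E:gauss}
\E\max_\Pi\Gamma\le RP\sqrt{\pi\alpha NL}.
\end{equation}

\smallskip\noindent\emph{Step 3: bounding $\Delta$ from below.}
Condition on a value of $\xi$ with $u\ne0$, so that $A$ holds. By Lemma~\ref{L:dual} and \eqref{E:reach}, the $\beta_j$ are nonnegative and sum to at most $2R|u|$. The triangle inequality and $\gamma$-activity give
\[
\Big(\sum_{j\in H\cap\M}\big(w_j(q)-w_j(p)\big)^2\Big)^{1/2}
\ge\big(\sqrt{\gamma N}-2\big)R|u|\ge\tfrac12\sqrt{\gamma N}\,R|u| .
\]
For $j\in H\cap\M$, the conditional variance of $\xi'_j$ is $t\alpha(1-t\alpha)\ge t\alpha/2$. Hence the conditional variance $\sigma^2$ of $\Delta$ satisfies
\[
\sigma^2\ge t\alpha\gamma NR^2|u|^2/8=144R^2|u|^2 .
\]
The centered variable $\Delta_0=\Delta-\E[\Delta\mid\xi]$ is a sum of conditionally independent centered terms, each bounded by $R|u|\le\sigma$. Its fourth moment is therefore at most $4\sigma^4$, and H\"older's inequality gives $\E[|\Delta_0|\mid\xi]\ge\sigma^3/(4\sigma^4)^{1/2}=\sigma/2$. Centering at most doubles the first absolute moment, so
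\[
\E[|\Delta|\mid\xi]\ge\sigma/4\ge3R|u| .
\]
The bound $\E[|\Delta|\mid\xi]\ge3R|u|$ also holds when $u=0$. Substituting it and \eqref{E:gauss} into \eqref{E:redraw},
\[
\E|u|\le2tP\sqrt{\pi\alpha NL}
=\frac{2304\sqrt\pi\,P}{\gamma}\sqrt{\frac L{\alpha N}}
\le\frac{4100\,P}{\gamma}\sqrt{\frac L{\alpha N}} .\qedhere
\]
\end{proof}

\end{document}
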